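\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\Xset}{\mathsf{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Network estimation with missing nodes]{Minimax rates for network estimation in Markov random fields with missing nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pairwise Markov random field is sampled $n$ times, but only $p$ of its nodes are recorded. Let $h_s$ be the total interaction of node $s$ with the missing nodes, and let $b^2=\sum_s h_s^2$. For fields of bounded width, we construct an estimator, based on convex programs, whose error on each pair $(s,t)$ is of order $\sqrt{\log p/n}+h_sh_t$. It yields an $\ell^2$ error of order $\sqrt{a\log p/n}+\min(b,b^2)$ for a network with $a$ edges, with no condition on the missing part of the field. We prove that this rate is minimax for binary fields. We also prove that the $\ell^1$-penalized pseudo-likelihood estimator cannot attain it: however it is tuned, its bias can be of order $b$.
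\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Pairwise Markov random fields are a standard description of a network of conditional dependences. Several methods learn such a network in high dimension, including penalized pseudo-likelihood \citep{hoefling,ravikumar}, interaction screening \citep{vuffray16,vuffray20} and $\ell^1$-constrained nodewise regression \citep{klivans,wu}. We work with auto-models \citep{besag}, whose density is proportional to
\begin{equation}\label{model}
\exp\Big\{\sum_{s}\big(A(x_s)+\theta_\star(s,s)B_0(x_s)\big)+\sum_{s<t}\theta_\star(s,t)B(x_s,x_t)\Big\}.
\end{equation}
The functions $A,B_0,B$ are given and the symmetric matrix $\theta_\star$ is unknown.

The works just cited assume that every node is recorded. \citet{atchade11} asked what can be learned from $n$ samples when only a set $D$ of $p$ nodes is recorded. Put
\begin{equation}\label{defh}
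h_s\eqdef\sum_{\ell\notin D}|\theta_\star(s,\ell)|,\quad s\in D,\qquad b\eqdef\Big(\sum_{s\in D}h_s^2\Big)^{1/2}.
\end{equation}
The main result of that paper (Theorem 1.4) concerns the penalized pseudo-likelihood estimator that ignores the missing nodes. It bounds the $\ell^2$ error, in probability, by a multiple of
\begin{equation}\label{oldrate}
\alpha^{-1}\Big(\sqrt{a\log p/n}+\tau b\Big).
\end{equation}
Here $\alpha$ is a lower bound on the eigenvalues of an information matrix. The numbers $a$ and $\tau$ come from a hypothesis on the estimation error itself, which must have at most $a$ non-zero entries and a prescribed shape. In Corollary 1.5 of the same paper, $\tau$ is of the order of the square root of a maximal degree. The journal version \citep{atchade14} treats the $\ell^1$-penalized estimator.

A small example suggests that a term linear in $b$ is too large. Let a missing spin in $\{-1,1\}$ interact with two observed spins $u,v$, with strengths $x,y$. Summing it out leaves a factor proportional to
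\begin{equation}\label{cosh}
\cosh(xu+yv)\propto 1+uv\tanh x\tanh y\propto\exp\{uv\artanh(\tanh x\tanh y)\}.
\end{equation}
The spurious interaction is of order $xy$. In general, however, the missing nodes create interactions of all orders, and the observed law leaves the family (\ref{model}).

We show that the product form survives in full generality. Suppose that the rows of $\theta_\star$ indexed by $D$ have bounded $\ell^1$ norms. Without knowing the $h_s$, one can estimate all the interactions $\theta_\star(s,t)$, $s\ne t$, simultaneously, with errors of order
\[
\sqrt{\log p/n}+h_sh_t .
\]
From this we obtain an estimator of the network with $\ell^2$ error of order
\begin{equation}\label{newrate}
\sqrt{a\log p/n}+\min(b,b^2),
\end{equation}
where $a$ is now the true number of edges in $D$. Compared with (\ref{oldrate}), the effect of weak missing nodes is squared. The factors $\alpha^{-1}$ and $\tau$ and the hypothesis on the error also disappear. The rate (\ref{newrate}) is minimax, and a new estimator is needed to reach it, because pseudo-likelihood can have a bias of order $b$. The rate (\ref{newrate}) is for the off-diagonal entries, whereas (\ref{oldrate}) includes the diagonal. On the diagonal an error of order $b$ is unavoidable, and we give a separate bound that covers it and is free of $\tau$.

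Other work on missing nodes relies on structure that we do not assume, or has a different target. It uses correlation decay \citep{anandkumar,galves}, ferromagnetic interactions \citep{bresler} or a few conditionally Gaussian factors \citep{nussbaum}, or it estimates conditional probabilities \citep{lerasle}. For Gaussian fields the marginal law stays Gaussian, and the quadratic effect of missing nodes can be read from a Schur complement \citep{chandrasekaran}. Product bounds for omitted variable bias are also known in regression \citep{chernozhukov}.

Our construction borrows from semiparametric statistics. It starts from a doubly robust equation for an odds ratio \citep{chen,tchetgen}, written with the exponential weights of interaction screening. It then balances these weights in the manner of \citet{javanmard} and \citet{athey}. The closest results in method are those of \citet{guetal} and \citet{gu}. In the partial linear model, they remove the cross terms between approximation error and stochastic error from the usual doubly robust bound, and Lemma~\ref{lem:bal} below is an analogue of their idea. In our problem, balancing at one end of an edge leaves an error $h_s^2$, and we do not know which end has the smaller $h_s$. We resolve this by making both corrections and clipping them at data-driven levels.

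Sections \ref{sec:setting} and \ref{sec:est} describe the model and the estimator. The upper bounds, Theorems \ref{thm:entry} and \ref{thm:main}, are in Section \ref{sec:rate}, and the lower bounds are in Section \ref{sec:lower}. Section \ref{sec:pl} returns to pseudo-likelihood. All proofs are collected in Section \ref{sec:proofs}.

\subsection{The setting}\label{sec:setting}

Let $\Xset$ be a compact subset of a Euclidean space, with a non-zero finite reference measure. The functions $A,B_0,B$ are bounded and measurable, and $B$ is symmetric. After rescaling $\theta_\star$, we have $\|B_0\|_\infty\le1$ and $\|B\|_\infty\le 1$. Let $\nu$ be the probability measure on $\Xset$ with density proportional to $e^A$.

The node set $\Sset$ is finite or countable, and linearly ordered. The observed set $D\subseteq\Sset$ has $p\ge2$ elements. Let $X$ be a random element of $\Xset^{\Sset}$, and write $X_{-s}$ for all its coordinates other than $X_s$. We assume that, for each $s\in D$, the law of $X_s$ given $X_{-s}$ has a density with respect to $\nu$ proportional to
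\begin{equation}\label{fullcond}
u\mapsto\exp\Big\{\theta_\star(s,s)B_0(u)+\sum_{\ell\in\Sset\setminus\{s\}}\theta_\star(s,\ell)B(u,X_\ell)\Big\}.
\end{equation}
This holds for every Gibbs measure associated with (\ref{model}), whether or not it is unique. Nothing is required of the conditional laws at the missing nodes. The data are the restrictions to $D$ of $n\ge2$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X$.

We center the interaction functions:
\begin{gather*}
\bar B_0\eqdef B_0-\int B_0\,d\nu,\qquad \bar B(u,v)\eqdef B(u,v)-\int B(u',v)\nu(du'),\\
\psi(u,v)\eqdef\bar B(u,v)-\int\bar B(u,v')\nu(dv').
\end{gather*}
The function $\psi$ is symmetric, is bounded by $4$, and integrates to zero in each argument. We make two assumptions.

\begin{itemize}
\item[\textbf{A1}] A number $W$ is known such that $\sum_{\ell\in\Sset}|\theta_\star(s,\ell)|\le W$ for all $s\in D$.
\item[\textbf{A2}] $\sigma^2\eqdef\iint\psi^2\,d\nu\,d\nu>0$.
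\end{itemize}

The numbers $h_s$ are as in (\ref{defh}). From now on $b$ is any upper bound on $(\sum_sh_s^2)^{1/2}$, and $a$ is any integer upper bound on the number of pairs $s<t$ in $D$ with $\theta_\star(s,t)\ne0$. For a symmetric matrix we set, with all indices in $D$,
\[
\|\theta\|_\circ^2\eqdef\sum_{s<t}\theta(s,t)^2,\qquad \|\theta\|_2^2\eqdef\sum_{s\le t}\theta(s,t)^2,\qquad\|\theta\|_1\eqdef\sum_{s\le t}|\theta(s,t)|.
\]
Let $\Kset$ be the set of symmetric $D\times D$ matrices whose rows have $\ell^1$ norm at most $W$. Finally, fix $\delta\in(0,1)$ and put
\[
\epsilon\eqdef\sqrt{\frac{\log(p/\delta)}{n}},\qquad R_n\eqdef\min\big(\sqrt a\,\epsilon,\sqrt{p\,\epsilon}\big),\qquad\Lambda\eqdef\frac{2e^W}{\sigma}.
\]
We assume throughout that $\epsilon\le1$. Since $\psi$ is an orthogonal projection of $B$ in $L^2(\nu\otimes\nu)$, we have $\sigma\le1$ and $\Lambda\ge2$.

\subsection{The estimator}\label{sec:est}

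For a function $F$ of the configuration $x$, let $\nu_sF$ be its integral in the coordinate $x_s$ with respect to $\nu$. For distinct $s,t\in D$ and $\gamma\in\rset^D$, define
\[
H_{s,\gamma}(x)\eqdef\gamma(s)\bar B_0(x_s)+\sum_{\ell\in D\setminus\{s\}}\gamma(\ell)\bar B(x_s,x_\ell),\qquad \phi_{st,\gamma}\eqdef\nu_tH_{s,\gamma}.
\]
When a pair $(s,t)$ is fixed, $\psi$ stands for $\psi(x_s,x_t)$. Thus $H_{s,\gamma}=\phi_{st,\gamma}+\gamma(t)\psi$.

Let $\PP_1$ be the average over the first $\lfloor n/2\rfloor$ samples and $\PP_2$ the average over the others. We identify a function with the vector of its values on the second half, and we write $\|F\|_n\eqdef(\PP_2F^2)^{1/2}$. The procedure has a tuning constant $K\ge1$. If a convex program has several solutions, we take the one of least norm.

\smallskip\noindent\emph{Step 1: pilot fit.} For each $s\in D$, let $\hat\gamma_s$ minimize the negative conditional log-likelihood
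\[
L_s(\gamma)\eqdef\PP_1\big[\log\nu_se^{H_{s,\gamma}}-H_{s,\gamma}\big]
\]
over $\|\gamma\|_1\le W$. Set $\hat N_s\eqdef\nu_s\exp(H_{s,\hat\gamma_s})$ and $\hat\omega_{st}\eqdef\exp(-\phi_{st,\hat\gamma_s})$.

\smallskip\noindent\emph{Step 2: reweighting both ends.} For a pair $(s,t)$ and a positive vector $w$, let $\T(w)$ minimize $\PP_2[we^{-\vartheta\psi}]$ over $\vartheta\in[-W,W]$. Set
\[
\theta^0_{st}=\theta^0_{ts}\eqdef\T(\hat\omega_{st}\hat\omega_{ts}).
\]

\smallskip\noindent\emph{Step 3: balancing.} Consider the vectors $w$ with entries in $[e^{-4W},e^{4W}]$ such that
\begin{equation}\label{balance}
\big|\PP_2\big[w\,\hat N_s^{-1}\nu_s(\psi\phi_{st,\gamma})\big]\big|\le K\epsilon\|\gamma\|_1\quad\text{for all }\gamma\in\rset^D .
\end{equation}
They form a polytope, since it suffices to check the $p$ coordinate vectors $\gamma$. Let $w_{st}$ be the point of this polytope closest to $\hat\omega_{ts}$ in $\|\cdot\|_n$. If the polytope is empty, let $w_{st}=\hat\omega_{ts}$. Set $\theta^1_{st}\eqdef\T(\hat\omega_{st}w_{st})$.

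\smallskip\noindent\emph{Step 4: clipping.} The sensitivity of Step 2 to the pilot fit at $s$ is measured by
\[
\rho_{st}\eqdef\max\Big\{\PP_2\big[\psi e^{-\theta^0_{st}\psi}\hat\omega_{st}\hat\omega_{ts}\phi_{st,\gamma}\big]:\ \|\gamma\|_1\le K,\ \|\phi_{st,\gamma}\|_n\le K\sqrt\epsilon\Big\}.
\]
Writing $[z]_\rho$ for the projection of $z$ on $[-\rho,\rho]$, define
\begin{equation}\label{deftilde}
\tilde\theta(s,t)\eqdef\theta^0_{st}+\big[\theta^1_{st}-\theta^0_{st}\big]_{\rho_{st}}+\big[\theta^1_{ts}-\theta^0_{st}\big]_{\rho_{ts}}.
\end{equation}

\smallskip\noindent\emph{Step 5: shrinkage.} For $\lambda>0$, let $\hat\theta_\lambda$ minimize $\frac12\|\theta-\tilde\theta\|_\circ^2+\lambda\|\theta\|_1$ over the matrices of $\Kset$ with zero diagonal.

\begin{rem}
The procedure consists of $O(p^2)$ convex programs, each of size polynomial in $n$ and $p$ when $\Xset$ is finite. Steps 1--4 do not use $a$, $b$, the $h_s$, or the number of missing nodes.
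\end{rem}

\subsection{Rate of convergence}\label{sec:rate}

In the statements below, $k_0$ is a sufficiently large universal constant.

\begin{theo}\label{thm:entry}
Assume A1--A2 and let $K\ge\Lambda^{k_0}$. With probability at least $1-\delta$,
\begin{equation}\label{entry}
|\tilde\theta(s,t)-\theta_\star(s,t)|\le K^2(\epsilon+h_sh_t)\quad\text{for all distinct }s,t\in D.
\end{equation}
\end{theo}
\begin{proof}See Section \ref{proof:entry}.\end{proof}

In particular, a pair is estimated at the rate $\epsilon$ as soon as \emph{one} of its ends has no missing neighbor, however large $b$ may be. Our main result is the corresponding $\ell^2$ bound.

\begin{theo}\label{thm:main}
Assume A1--A2 and let $K\ge\Lambda^{k_0}$. The following bounds hold on the event (\ref{entry}), and so with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $\lambda=K^2\epsilon$, then
\[
\|\hat\theta_\lambda-\theta_\star\|_\circ\le4K^2\big\{R_n+\min(b,b^2)\big\}.
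\]
\item[(ii)] If $\max_sh_s\le h$ and $\lambda=K^2(\epsilon+h^2)$, then
\[
\|\hat\theta_\lambda-\theta_\star\|_\circ\le4K^2\big\{R_n+\sqrt a\,h^2\big\}.
\]
\end{enumerate}
\end{theo}
\begin{proof}See Section \ref{proof:main}.\end{proof}

If $R_n\le1$, the missing nodes therefore have no effect on the rate as long as $b\le\sqrt{R_n}$.

\subsubsection{Comment on A1 and A2}
The number $W$ bounds the width of the field at the observed nodes. It need not be small, so phase transitions and unbounded degrees are allowed. Our constants grow exponentially in $W$, as do those of \citet{klivans} and \citet{wu} for complete data. We have not optimized the exponent. Assumption A2 involves only the known functions. It excludes the case $B(u,v)=f(u)+f(v)$, in which (\ref{model}) is a product measure.

\begin{example}[Ising, auto-logistic and auto-binomial models]
If $B(u,v)=B_0(u)B_0(v)$, then $\sigma$ is the variance of $B_0$ under $\nu$. The Ising model has $\Xset=\{-1,1\}$, $\nu$ uniform and $B_0(u)=u$, so $\sigma=1$. The auto-binomial model with $k$ trials has $\nu$ binomial with parameters $(k,1/2)$ and $B_0(u)=u/k$, so $\sigma=1/(4k)$. The case $k=1$ is the auto-logistic model.
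\end{example}

\subsection{Optimality}\label{sec:lower}

Let $\Theta(a,b,h)$ be the class of Ising models that satisfy A1 with $W=1$, have at most $a$ edges in $D$, and have $\sum_sh_s^2\le b^2$ and $\max_sh_s\le h$. For $h=1$ the last restriction is void. In this subsection $\delta=1/p$.

\begin{theo}\label{thm:lower}
There are universal constants $c,p_0>0$ for which the following holds.
\begin{enumerate}
\item[(i)] Let $s\ne t$ and $x,y\in[0,1]$. There are two Ising models with $W=1$, $h_s\le x$ and $h_t\le y$ that have the same observed law and whose values of $\theta_\star(s,t)$ differ by at least $xy/2$.
\item[(ii)] Let $p\ge p_0$, $1\le a\le p^{3/2}$, $0<h\le1$ and $2h^2\le b^2\le ph^2$. For every estimator $\hat\theta$ there is a model in $\Theta(a,b,h)$ under which, with probability at least $1/4$,
\[
\|\hat\theta-\theta_\star\|_\circ\ge c\Big\{R_n+\min(bh,\sqrt a\,h^2)+\frac{\min(b,b^2,\sqrt a\,h^2)}{\log(np)}\Big\}.
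\]
\end{enumerate}
\end{theo}
\begin{proof}See Section \ref{proof:lower}.\end{proof}

\begin{coro}\label{coro}
Let $p\ge p_0$, $1\le a\le p^{3/2}$ and $0<b^2\le\min(a,p)$. The minimax rate in probability for the loss $\|\cdot\|_\circ$ over $\Theta(a,b,1)$ is, up to universal constants,
\[
R_n+\min(b,b^2).
\]
The estimator of Theorem \ref{thm:main}(i) attains it without knowledge of $a$ or $b$.
\end{coro}
\begin{proof}
Apply Theorem \ref{thm:lower}(ii) to the subclass with $h=\min(1,b/\sqrt2)$. For this choice, $\min(bh,\sqrt a h^2)\ge\min(b,b^2)/2$. The upper bound is Theorem \ref{thm:main}(i).
\end{proof}

On the finer classes $\Theta(a,b,h)$, the two parts of Theorem \ref{thm:main} give the rate $R_n+\min(b,b^2,\sqrt ah^2)$. This matches Theorem \ref{thm:lower} up to a factor $\log(np)$, a gap that we do not close. The lower bounds carry over to the auto-logistic model with other constants, since recoding the spins multiplies the interactions by $4$ and the width by at most $6$.

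\subsection{Comparison with pseudo-likelihood}\label{sec:pl}

Let $\bar L_s$ be defined as $L_s$, but with the average over all $n$ samples. The $\ell^1$-penalized estimator studied by \citet{atchade11} minimizes
\begin{equation}\label{plcrit}
\sum_{s\in D}\bar L_s\big(\theta(s,\cdot)\big)+\lambda\|\theta\|_1
\end{equation}
over symmetric $D\times D$ matrices. No sharper analysis of this estimator can give (\ref{newrate}).

\begin{theo}\label{thm:plbias}
There are universal constants $c,b_0>0$ with the following property. For each $b\in(0,b_0]$ there is a finite Ising model, with $W=3$, one missing node and $\sum_sh_s^2\le b^2$, such that for any penalty levels $\lambda_n\ge0$, possibly data-dependent, the minimizers $\theta^{\rm PL}_n$ of (\ref{plcrit}) satisfy
\[
\liminf_{n\to\infty}\|\theta_n^{\rm PL}-\theta_\star\|_\circ\ge cb\quad\text{almost surely.}
\]
\end{theo}
\begin{proof}See Section \ref{proof:plbias}.\end{proof}

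On the same models, the limiting error of our estimator is $O(b^2)$.

It remains to discuss the diagonal. A spin tied with strength $b\le 1$ to a missing spin with diagonal entry $1$ has the same law as an isolated spin with diagonal entry $\artanh(\tanh b\tanh1)$. Hence no estimator has a second-order error on the diagonal. A first-order bound without $\tau$ follows from the usual lasso argument \citep{buhlmann}. Put $V_s(\gamma)\eqdef\PE[\nu_sH_{s,\gamma}^2]$.

\begin{prop}\label{prop:pl}
Assume A1--A2, and that for some $\alpha>0$ we have $\sum_{s\in D}V_s(\theta(s,\cdot))\ge\alpha\|\theta\|_2^2$ for all symmetric $\theta$. Let $a'$ be the number of pairs $s\le t$ in $D$ with $\theta_\star(s,t)\neq0$. Let $\check\theta$ minimize (\ref{plcrit}) over $\Kset$, with $\lambda=K\epsilon$ and $K\ge\Lambda^{k_0}$. With probability at least $1-\delta$,
\[
\|\check\theta-\theta_\star\|_2\le K^2\big(\alpha^{-1}\sqrt{a'}\,\epsilon+\alpha^{-1/2}b\big).
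\]
\end{prop}
\begin{proof}See Section \ref{proof:pl}.\end{proof}

The eigenvalue condition is the first half of assumption A3 of \citet{atchade11}, taken at the single point $\theta'=0$. It is used nowhere else in this paper.

\section{Proofs}\label{sec:proofs}

In Sections \ref{proof:basic}--\ref{proof:entry}, $C$ denotes a power of $\Lambda$ with a universal exponent, which may change from line to line, and $O(z)$ is a quantity bounded in absolute value by $Cz$. These constants never depend on $K$. Taking $k_0$ large ensures that $K$ exceeds each of the finitely many constants $C$ that occur.

\subsection{Some basic facts}\label{proof:basic}

Let $\gamma_s^\star\in\rset^D$ be the observed part of row $s$ of $\theta_\star$, and define
\[
\eta_s(x)\eqdef\sum_{\ell\notin D}\theta_\star(s,\ell)\bar B(x_s,x_\ell),\qquad H_s^\star\eqdef H_{s,\gamma_s^\star}+\eta_s,\qquad N_s\eqdef\nu_se^{H_s^\star}.
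\]
These functions involve the missing coordinates. In the proofs, empirical averages are taken over the complete configurations $X^{(i)}$. We have $|\eta_s|\le2h_s$, $|H_{s,\gamma}|\le2\|\gamma\|_1$ and $|H_s^\star|\le2W$. By Jensen's inequality, $N_s$ and $\hat N_s$ lie in $[1,e^{2W}]$. For bounded $F$, (\ref{fullcond}) reads
\begin{equation}\label{cond}
\PE[F\mid X_{-s}]=N_s^{-1}\nu_s(Fe^{H_s^\star}).
\end{equation}
Consequently, for $F\ge0$ and $s\in D$,
\begin{equation}\label{compare}
e^{-4W}\PE[\nu_sF]\le\PE[F]\le e^{2W}\PE[\nu_sF].
\end{equation}
For a fixed pair $s\ne t$ in $D$, write
\[
\theta\eqdef\theta_\star(s,t),\qquad\xi\eqdef\psi e^{-\theta\psi},\qquad\omega_{st}\eqdef\exp(-\nu_tH_s^\star)=\exp(-\phi_{st,\gamma_s^\star}-\eta_s).
\]
The function $\xi$ is unchanged when $s$ and $t$ are exchanged. None of $\omega_{st}$, $\hat\omega_{st}$, $\phi_{st,\gamma}$, $\eta_s$ depends on $x_t$.

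\begin{lemma}\label{lem:id}
For bounded $F$,
\begin{equation}\label{id1}
\PE[\xi\omega_{st}F\mid X_{-s}]=N_s^{-1}\nu_s(\psi F).
\end{equation}
If moreover $F$ does not depend on $x_t$, then
\begin{equation}\label{id2}
\PE[\xi\omega_{ts}F]=0\quad\text{and}\quad\PE\big[\omega_{ts}N_s^{-1}\nu_s(\psi F)\big]=0.
\end{equation}
\end{lemma}
\begin{proof}
Since $H_s^\star=\nu_tH_s^\star+\theta\psi$, we have $\xi\omega_{st}=\psi e^{-H_s^\star}$, and (\ref{id1}) follows from (\ref{cond}). Now let $F$ be free of $x_t$. Exchanging $s$ and $t$ in (\ref{id1}) gives $\PE[\xi\omega_{ts}F\mid X_{-t}]=N_t^{-1}F\,\nu_t\psi=0$, which is the first identity in (\ref{id2}). As $\omega_{ts}$ is free of $x_s$, (\ref{id1}) shows that the second expectation equals $\PE[\xi\omega_{ts}\omega_{st}F]$. This vanishes by the first identity, applied to $\omega_{st}F$.
\end{proof}

We use Hoeffding's inequality in the following form. If $\bar Z$ is the average of at least $n/3$ independent centered variables bounded by $M$, then
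\begin{equation}\label{hoeffding}
\Pr(|\bar Z|>8M\epsilon)\le2\delta p^{-10}.
\end{equation}
An average that is linear or quadratic in $\gamma$ is controlled by applying (\ref{hoeffding}) to its $p$ or $p^2$ coefficients.

\subsection{The pilot fit and the proof of Proposition \ref{prop:pl}}\label{proof:pl}

\begin{lemma}\label{lem:pilot}
With probability at least $1-\delta/2$, for all $s\in D$ and all $\gamma$ with $\|\gamma\|_1\le W$,
\[
L_s(\gamma)-L_s(\gamma_s^\star)\ge C^{-1}V_s(\gamma-\gamma_s^\star)-C\epsilon\|\gamma-\gamma_s^\star\|_1-Ch_s^2.
\]
The same statement holds for $\bar L_s$.
\end{lemma}
\begin{proof}
Put $\Delta=\gamma-\gamma_s^\star$, $H=H_{s,\Delta}$ and $v=\PP_1[\nu_sH^2]$. Let $q=e^{H_s^\star}/N_s$, and let $q_0$ be the same density with $\eta_s$ removed. The ratio $q/q_0$ lies in $[e^{-4h_s},e^{4h_s}]$, so $|q-q_0|\le Ch_s$.

Consider $z\mapsto\log\nu_s\exp(H_{s,\gamma_s^\star}+zH)$ on $[0,1]$. Its derivative at $0$ is $\nu_s(Hq_0)$. Its second derivative is the variance of $H$ under a density that is at least $e^{-4W}$. Since $\nu_sH=0$, this variance is at least $e^{-4W}\nu_sH^2$. Taylor's formula and the Cauchy--Schwarz inequality give
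\begin{align*}
L_s(\gamma)-L_s(\gamma_s^\star)&\ge\PP_1[\nu_s(Hq)-H]-Ch_s\sqrt v+\tfrac12e^{-4W}v\\
&\ge\PP_1[\nu_s(Hq)-H]-Ch_s^2+\tfrac14e^{-4W}v.
\end{align*}
The first term is linear in $\Delta$ and is centered, by (\ref{cond}). By (\ref{hoeffding}), it is at least $-C\epsilon\|\Delta\|_1$, and also $v\ge V_s(\Delta)-C\epsilon\|\Delta\|_1^2$. The claim follows because $\|\Delta\|_1\le2W$. We used (\ref{hoeffding}) at most $2p^3$ times, and $4\delta p^{-7}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pl}]
Let $\Delta=\check\theta-\theta_\star$ on $D\times D$. Sum the inequality of Lemma \ref{lem:pilot} over $s$ and use the optimality of $\check\theta$. If $K\ge2C$, we get
\begin{align*}
C^{-1}\alpha\|\Delta\|_2^2&\le\lambda\big(\|\Delta\|_1+\|\theta_\star\|_1-\|\check\theta\|_1\big)+Cb^2\\
&\le2\lambda\sqrt{a'}\,\|\Delta\|_2+Cb^2,
\end{align*}
because the entries outside the support of $\theta_\star$ contribute zero to the parenthesis. Hence $\|\Delta\|_2\le2C\lambda\sqrt{a'}/\alpha+Cb/\sqrt\alpha$.
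\end{proof}

\subsection{The entrywise bound: proof of Theorem \ref{thm:entry}}\label{proof:entry}

\subsubsection{Preliminaries}
Set
\[
r\eqdef\sqrt\epsilon,\qquad\kappa_s\eqdef h_s+r,\qquad\Delta_s\eqdef\gamma_s^\star-\hat\gamma_s,\qquad g_{st}\eqdef\phi_{st,\Delta_s}.
\]
Then $r\le\kappa_s\le C$, $\|\Delta_s\|_1\le2W$ and
\begin{equation}\label{ratio}
\hat\omega_{st}=\omega_{st}\,e^{g_{st}+\eta_s}.
\end{equation}
Condition on the first half of the sample, and suppose that the event of Lemma \ref{lem:pilot} holds. Since $L_s(\hat\gamma_s)\le L_s(\gamma^\star_s)$, we have $V_s(\Delta_s)\le C\kappa_s^2$. By Jensen's inequality, $g_{st}^2\le\nu_tH_{s,\Delta_s}^2$. Repeated use of (\ref{compare}) then gives $\PE[g_{st}^2]+\PE[\nu_sg_{st}^2]\le C\kappa_s^2$. It also gives $\PE[\psi^2]\ge e^{-8W}\sigma^2$.

We claim that, with conditional probability at least $1-\delta/2$, the following hold for all ordered pairs $(s,t)$ and all $\gamma$ with $\|\gamma\|_1\le1$.
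\begin{itemize}
\item[(E1)] $\PP_2[\nu_sH_{s,\Delta_s}^2+g_{st}^2+\nu_sg_{st}^2]\le C\kappa_s^2$, and $\PP_2[\psi^2]\ge e^{-8W}\sigma^2-C\epsilon$.
\item[(E2)] $|\PP_2[\xi\omega_{ts}F]|\le C\epsilon$ for $F\in\{\omega_{st},\ \hat\omega_{st},\ \omega_{st}e^{\eta_s},\ \hat\omega_{st}\phi_{st,\gamma}\}$.
\item[(E3)] $|\PP_2[\omega_{ts}N_s^{-1}\nu_s(\psi F)]|\le C\epsilon$ for $F\in\{\eta_s,\ \phi_{st,\gamma}\}$.
\item[(E4)] $\big|\PP_2\big[w_{st}\{\xi\hat\omega_{st}-N_s^{-1}\nu_s(\psi e^{g_{st}+\eta_s})\}\big]\big|\le C\epsilon$.
\end{itemize}
Item (E1) follows from (\ref{hoeffding}), the bounds above and $\epsilon\le\kappa_s^2$. The averages in (E2) and (E3) are centered, by (\ref{id2}). For (E4), note that neither the constraints (\ref{balance}) nor the vector $\hat\omega_{ts}$ involve the coordinates $X_s^{(i)}$ of the second half. If we condition in addition on all the $X_{-s}^{(i)}$, then $w_{st}$ is a fixed bounded vector. The summands are then independent, and they are centered by (\ref{id1}) and (\ref{ratio}). So (\ref{hoeffding}) applies again. In total it is used at most $p^2(2p+7)\le 6p^3$ times, and $12\delta p^{-7}\le\delta/2$. This proves the claim.

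The rest of the proof is deterministic and takes place on this event. From (E1), (\ref{ratio}) and $H_s^\star-H_{s,\hat\gamma_s}=H_{s,\Delta_s}+\eta_s$, we get
\begin{equation}\label{nuisance}
\|g_{st}\|_n+\|\nu_s(\psi g_{st})\|_n+\|\hat\omega_{st}-\omega_{st}\|_n+\|\hat N_s-N_s\|_n\le C\kappa_s.
\end{equation}

\begin{lemma}\label{lem:T}
If all entries of $w$ are at least $e^{-6W}$, then $|\T(w)-\theta|\le C(|\PP_2[w\xi]|+\epsilon)$.
\end{lemma}
\begin{proof}
Let $G(\vartheta)=\PP_2[we^{-\vartheta\psi}]$. Then $G'(\theta)=-\PP_2[w\xi]$, and $G''\ge e^{-10W}\PP_2[\psi^2]$ on $[-W,W]$. By optimality, $G'(\T(w))(\T(w)-\theta)\le0$. Therefore
\[
e^{-10W}\PP_2[\psi^2]\,|\T(w)-\theta|\le|\PP_2[w\xi]|.
\]
Now use (E1) and $|\T(w)-\theta|\le2W$.
\end{proof}

The next lemma describes Steps 2 and 4. The bound in (i) contains the cross terms $rh_s$ and $rh_t$, which can be much larger than $\epsilon+h_sh_t$. Part (iii) shows that, when $h_s$ is small, the excess error is at most the observable quantity $\rho_{st}$.

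\begin{lemma}\label{lem:dr}
For every ordered pair $(s,t)$:
\begin{enumerate}
\item[(i)] $|\theta^0_{st}-\theta|\le C\kappa_s\kappa_t$;
\item[(ii)] $0\le\rho_{st}\le CKr\kappa_t$;
\item[(iii)] if $h_s\le r$, then $|\theta^0_{st}-\theta|\le\rho_{st}+C(\epsilon+h_sh_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $F\in\{\hat\omega_{st},\omega_{st}e^{\eta_s}\}$, write
\[
F\hat\omega_{ts}=(F-\omega_{st})(\hat\omega_{ts}-\omega_{ts})+F\omega_{ts}+\omega_{st}\hat\omega_{ts}-\omega_{st}\omega_{ts}.
\]
Multiply by $\xi$ and average. The last three terms are $O(\epsilon)$, by (E2) for the pairs $(s,t)$ and $(t,s)$. The first is bounded using the Cauchy--Schwarz inequality and (\ref{nuisance}). Since $|\omega_{st}e^{\eta_s}-\omega_{st}|\le Ch_s$, we obtain
\begin{equation}\label{products}
|\PP_2[\xi\hat\omega_{st}\hat\omega_{ts}]|\le C\kappa_s\kappa_t,\qquad
|\PP_2[\xi\omega_{st}e^{\eta_s}\hat\omega_{ts}]|\le C(\epsilon+h_s\kappa_t).
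\end{equation}
The first bound and Lemma \ref{lem:T} give (i).

Put $\hat\xi=\psi\exp(-\theta^0_{st}\psi)$. By (i), $|\hat\xi-\xi|\le C\kappa_s\kappa_t$. Hence $\|\hat\xi\hat\omega_{ts}-\xi\omega_{ts}\|_n\le C\kappa_t$. If $\gamma$ is feasible in Step 4, then (E2) gives
\begin{align*}
|\PP_2[\hat\xi\hat\omega_{ts}\hat\omega_{st}\phi_{st,\gamma}]|&\le|\PP_2[\xi\omega_{ts}\hat\omega_{st}\phi_{st,\gamma}]|+C\kappa_t\|\phi_{st,\gamma}\|_n\\
&\le CK\epsilon+CKr\kappa_t.
\end{align*}
Since $\epsilon\le r\kappa_t$ and $\gamma=0$ is feasible, (ii) follows.

Suppose now that $h_s\le r$. Then $\kappa_s\le2r$, $\|g_{st}\|_n\le Cr$ and $h_s\kappa_t\le h_sh_t+\epsilon$. By (\ref{ratio}), $\omega_{st}e^{\eta_s}=\hat\omega_{st}e^{-g_{st}}$, so that
\[
\hat\omega_{st}=\omega_{st}e^{\eta_s}+\hat\omega_{st}g_{st}+O(g_{st}^2).
\]
With the second bound in (\ref{products}), this yields
\[
|\PP_2[\xi\hat\omega_{st}\hat\omega_{ts}]|\le|\PP_2[\xi\hat\omega_{st}\hat\omega_{ts}g_{st}]|+C(\epsilon+h_sh_t).
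\]
Replacing $\xi$ by $\hat\xi$ on the right costs at most $C\kappa_s\kappa_t\|g_{st}\|_n\le C\epsilon$. For a suitable $C$, both vectors $\pm K\Delta_s/C$ are feasible in Step 4. Thus $|\PP_2[\hat\xi\hat\omega_{st}\hat\omega_{ts}g_{st}]|\le C\rho_{st}/K$. Lemma \ref{lem:T} now gives
\[
|\theta^0_{st}-\theta|\le C\rho_{st}/K+C(\epsilon+h_sh_t),
\]
and (iii) follows because $K\ge C$.
\end{proof}

\begin{lemma}\label{lem:bal}
For every ordered pair $(s,t)$, we have $|\theta^1_{st}-\theta|\le C(K\epsilon+h_s^2+h_sh_t)$.
\end{lemma}
\begin{proof}
Write $w=w_{st}$ and $g=g_{st}$. The vector $w^\circ=\omega_{ts}\hat N_s/N_s$ has entries in $[e^{-4W},e^{4W}]$. By (E3) and $K\ge C$, it satisfies (\ref{balance}). So the polytope is not empty, and by (\ref{nuisance}),
\[
\|w-\hat\omega_{ts}\|_n\le\|w^\circ-\hat\omega_{ts}\|_n\le C(\kappa_s+\kappa_t).
\]
It follows that
\begin{equation}\label{wclose}
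\|w-\omega_{ts}\|_n\le C(\kappa_s+\kappa_t).
\end{equation}
Because $\nu_s\psi=0$,
\[
\nu_s(\psi e^{g+\eta_s})=\nu_s(\psi g)+\nu_s(\psi\eta_s)+O(\nu_sg^2+h_s^2).
\]
By (E4) and (E1), we deduce
\[
\PP_2[w\xi\hat\omega_{st}]=\PP_2[wN_s^{-1}\nu_s(\psi g)]+\PP_2[wN_s^{-1}\nu_s(\psi\eta_s)]+O(\kappa_s^2).
\]
In the first term, replacing $N_s$ by $\hat N_s$ costs $O(\kappa_s^2)$, by (\ref{nuisance}). What remains is at most $2WK\epsilon$ in absolute value, by (\ref{balance}) with $\gamma=\Delta_s$. In the second term, replacing $w$ by $\omega_{ts}$ costs $O(h_s(\kappa_s+\kappa_t))$, by (\ref{wclose}). What remains is $O(\epsilon)$, by (E3). Since $2rh_s\le\epsilon+h_s^2$, we arrive at
\[
|\PP_2[w\xi\hat\omega_{st}]|\le C(K\epsilon+h_s^2+h_sh_t).
\]
Lemma \ref{lem:T}, applied to $\hat\omega_{st}w$, completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:entry}}
The definition (\ref{deftilde}) is symmetric, so we may assume that $h_s\le h_t$.

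Suppose first that $h_s>r$. Then $\kappa_s\le2h_s$ and $\kappa_t\le2h_t$. Parts (i) and (ii) of Lemma \ref{lem:dr} give
\[
|\tilde\theta(s,t)-\theta|\le|\theta^0_{st}-\theta|+\rho_{st}+\rho_{ts}\le CKh_sh_t.
\]

Suppose next that $h_s\le r$. The last term of (\ref{deftilde}) is bounded by $\rho_{ts}\le CKr\kappa_s\le CK\epsilon$. The sum of the other two terms is $\Pi(\theta^1_{st})$, where $\Pi$ is the projection on $[\theta^0_{st}-\rho_{st},\theta^0_{st}+\rho_{st}]$. Since $\Pi$ is $1$-Lipschitz,
\begin{align*}
|\Pi(\theta^1_{st})-\theta|&\le|\theta^1_{st}-\theta|+|\Pi(\theta)-\theta|\\
&=|\theta^1_{st}-\theta|+\big(|\theta^0_{st}-\theta|-\rho_{st}\big)_+ .
\end{align*}
By Lemma \ref{lem:bal} and Lemma \ref{lem:dr}(iii), this is at most $CK(\epsilon+h_sh_t)$.

In both cases (\ref{entry}) follows from $K\ge C$. \qed

\subsection{Rate of convergence: proof of Theorem \ref{thm:main}}\label{proof:main}

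All sums run over pairs $s<t$ in $D$. Put $\Delta=\hat\theta_\lambda-\theta_\star$ and $u(s,t)=(K^2\epsilon+K^2h_sh_t-\lambda)_+$, so that $|\tilde\theta-\theta_\star|\le\lambda+u$ entrywise. The criterion of Step 5 is $1$-strongly convex, and the off-diagonal part of $\theta_\star$ on $D\times D$ is feasible. Hence
\[
\|\Delta\|_\circ^2\le\sum(\tilde\theta-\theta_\star)\Delta+\lambda\sum\big(|\theta_\star|-|\hat\theta_\lambda|\big).
\]
Each entry satisfies $|\Delta|+|\theta_\star|-|\hat\theta_\lambda|\le2\min(|\Delta|,|\theta_\star|)$. Therefore $\|\Delta\|_\circ^2\le S_1+S_2$, where $S_2=\sum u|\Delta|$ and
\[
S_1=2\lambda\sum\min(|\Delta|,|\theta_\star|)\le\min\big(2\lambda\sqrt a\,\|\Delta\|_\circ,\ \lambda pW\big).
\]

In case (i), $u(s,t)=K^2h_sh_t$. The Cauchy--Schwarz inequality gives $S_2\le K^2b^2\|\Delta\|_\circ$. On the other hand, $h_sh_t\le(h_s^2+h_t^2)/2$ and each row of $\Delta$ has $\ell^1$ norm at most $2W$. This gives $S_2\le K^2Wb^2$. One of $S_1,S_2$ is at least $\|\Delta\|_\circ^2/2$, so
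\[
\|\Delta\|_\circ\le\min\big(4\lambda\sqrt a,\sqrt{2\lambda pW}\big)+\min\big(2K^2b^2,K\sqrt{2W}\,b\big).
\]
This implies (i), as $K\ge\max(W,1)$.

In case (ii), $u=0$, and so $\|\Delta\|_\circ\le\min(2\lambda\sqrt a,\sqrt{\lambda pW})$. This is at most $4K^2R_n$ if $h^2\le\epsilon$, and at most $4K^2\sqrt a\,h^2$ otherwise. \qed

\subsection{Lower bounds: proof of Theorem \ref{thm:lower}}\label{proof:lower}

In the constructions below, unspecified entries of $\theta_\star$ are zero, and $c$ denotes a positive universal constant.

For (i), the first model ties $s$ and $t$ to one missing node, with strengths $x$ and $y$. The second has only the edge $\theta_\star(s,t)=\artanh(\tanh x\tanh y)$. By (\ref{cosh}) the observed laws agree. The weight of this edge is at most $1$ and at least $xy\tanh^21\ge xy/2$.

For (ii), it is enough to obtain each of the three terms separately. For two of them we use Le Cam's two-point bound. It says that if two models are at distance $d$ and the laws of the data are within $1/2$ in total variation, then under one of the models any given estimator errs by at least $d/2$ with probability at least $1/4$.

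\subsubsection{The second term}
Apply the construction of (i), with $x=y=h$, to $j=\min(a,\lfloor b^2/(2h^2)\rfloor)$ disjoint pairs, each with its own missing node. This is possible because $2j\le p$. The two models belong to $\Theta(a,b,h)$ and have the same observed law. Their distance is at least $\sqrt j\,h^2/2\ge\frac14\min(bh,\sqrt a\,h^2)$.

\subsubsection{The third term}
Put $\Gamma=4\log(8np)$, $q=\lfloor b^2/h^2\rfloor$, and
\[
k=\max\big\{2,\min(\lfloor\sqrt a\rfloor,q,\lfloor h^{-2}\rfloor)\big\},\qquad j=\min\Big\{\lfloor q/k\rfloor,\Big\lfloor a\big/\tbinom k2\Big\rfloor\Big\}.
\]
Then $j\ge1$, $jk\le q\le p$ and $kh^2\le2\le\Gamma/2$. Take $j$ disjoint groups of $k$ observed nodes. The groups are independent in both models, so we describe one of them. Let $S$ be the sum of its spins.

In the first model, the group has missing nodes $o_1,o_2,\dots$ Put $Y=\sum_i2^{-i}x_{o_i}$. The density with respect to the uniform product measure is proportional to $\exp(hYS-\Gamma Y^2/2)$. This is an Ising model with $h_s=h$ in the group and no edge in $D$. In the second model, every pair in the group has interaction $h^2/\Gamma$, and $h_s=0$. Both models belong to $\Theta(a,b,h)$.

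We compare them through the Hubbard--Stratonovich representation. Let $Q$ be the law on $\{-1,1\}^k\times\rset$ with density proportional to $\exp(hyS-\Gamma y^2/2)$. Its spin marginal is the second model. Under the uniform product measure, $Y$ is uniform on $[-1,1]$. Hence the observed law of the first model is the spin marginal of $Q$ conditioned on $|y|\le1$. Since $1\le\cosh^k(hy)\le e^{\Gamma y^2/4}$,
\[
Q(|y|>1)\le\frac{\int_{|y|>1}e^{-\Gamma y^2/4}\,dy}{\int e^{-\Gamma y^2/2}\,dy}\le2\sqrt2\,e^{-\Gamma/4}\le\frac1{2np}.
\]
Summing over groups and samples, the laws of the data are within $1/2$ in total variation.

The two models differ by $h^2/\Gamma$ on $j\binom k2$ pairs. Using $q\sqrt a\ge\min(a,q^2)$, we find
\[
j\binom k2\ge\tfrac18\min(qk,a)\ge c\min(a,q^2,qh^{-2})\ge c\,h^{-4}\min(ah^4,b^4,b^2).
\]
This gives the third term.

\subsubsection{The first term}
This is a standard packing argument, in which the missing nodes play no role; see \citet{devroye} for a related one. Put
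\[
m=\lfloor p/2\rfloor,\qquad k=\min(a,\lfloor p/\epsilon\rfloor),\qquad d=\lceil8k/m\rceil\le25/\epsilon.
\]
For $p$ large, $k\le m^2/4$. Consider the bipartite graphs on $m+m$ nodes with $k$ edges and degrees at most $d$. When such a graph is built edge by edge, at most $m/8$ nodes on each side have degree $d$. So each new edge can be chosen in at least $(7m/8)^2-k\ge m^2/2$ ways, and there are at least $(m^2/(2k))^k$ graphs. At most $2^k(2em^2/k)^{k/2}$ of them share $k/2$ or more edges with a given one. A greedy selection thus yields, for $p$ large, at least
\[
\big(m^2/(32ek)\big)^{k/2}\ge p^{k/8}
\]
graphs, any two of which share fewer than $k/2$ edges.

Give every edge the weight $\epsilon/100$. The resulting models belong to $\Theta(a,b,h)$, and their mutual distances are at least $\sqrt k\,\epsilon/100\ge cR_n$. Let $J$ be the $m\times m$ weight matrix of one of them. Its row and column sums are at most $1/4$, and so is its operator norm. Let $Z(J)=\PE\exp(x^\top Jy)\ge1$, where $x,y$ are independent uniform sign vectors, and let $G$ be a standard Gaussian vector. Using $\cosh z\le e^{z^2/2}$ twice,
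\[
Z(2J)\le\PE e^{2|Jy|^2}=\PE e^{2G^\top Jy}\le\PE e^{2|J^\top G|^2}=\det(I-4JJ^\top)^{-1/2}\le e^{4\operatorname{tr}JJ^\top}.
\]
By Jensen's inequality, the Kullback--Leibler divergence of this model from the uniform law is at most $\log(Z(2J)/Z(J)^2)\le4k(\epsilon/100)^2$. For $n$ samples it is at most $k\log p/1000$. By Fano's inequality, any rule for identifying the graph fails, under one of the models, with probability at least
\[
1-\frac{k\log p/1000+\log2}{(k/8)\log p}\ge\frac14 .
\]
Applying this to the graph nearest to $\hat\theta$ gives the first term. \qed

\subsection{The bias of pseudo-likelihood: proof of Theorem \ref{thm:plbias}}\label{proof:plbias}

Let $h=b/2$ and let $m$ be a large integer. In this section $C\ge1$ and the constants in $O(\cdot)$ are universal, and $o(1)$ refers to $m\to\infty$ with $h$ fixed.

\subsubsection{The model}
The \emph{core} of the model consists of observed nodes $1,2,3,4$, two blocks of $m$ observed spins with averages $M=(M_1,M_2)$, and a missing node $o$. Its density is proportional to
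\begin{multline*}
\exp\big\{m(M_1^2+M_2^2)+x_o(1+M_1+M_2+hx_1)\\+x_2M_1+x_3M_2+x_4(1+M_1+M_2)\big\}.
\end{multline*}
We add $m^4$ isolated pairs of observed spins, each with interaction $1$. Then A1 holds with $W=3$, and $\sum_sh_s^2=h^2+2/m\le b^2$ for $m$ large. Let $G_s$ be the conditional mean of $X_s$ given the other observed spins. A direct computation gives
\begin{gather*}
G_2=\tanh M_1,\qquad G_3=\tanh M_2,\\
G_4=\tanh(1+M_1+M_2),\qquad G_1=(\tanh h)\,G_4 .
\end{gather*}

Under the Curie--Weiss law proportional to $\exp(mM_1^2)$, the average $M_1$ converges in law to the uniform distribution on $\{-\mu,\mu\}$, where $\mu>1/2$ is the positive root of $\mu=\tanh2\mu$ \citep[Section IV.4]{ellis}. The law of $M$ is a product of two such laws, tilted by a positive continuous function that depends on neither $m$ nor $h$. So it converges to a fixed law $\pi$ that charges each of the four points $(\pm\mu,\pm\mu)$. For a function on these points, let
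\[
\mathsf Df\eqdef f(\mu,\mu)+f(-\mu,-\mu)-f(\mu,-\mu)-f(-\mu,\mu).
\]
The kernel of $\mathsf D$ consists of the affine functions, and it is spanned by $1,G_2,G_3$. Moreover
\begin{equation}\label{mixed}
\mathsf DG_4=\tanh(1+2\mu)+\tanh(1-2\mu)-2\tanh1<-1/2.
\end{equation}
Hence $1,G_2,G_3,G_4$ form a basis of $L^2(\pi)$.

\subsubsection{Reduction to the population criterion}
Let $L(\theta)$ be the expectation of the first term of (\ref{plcrit}). Every configuration has positive probability, so $L$ is strictly convex and coercive. Let $\bar\theta_\lambda$ be the unique minimizer of $L+\lambda\|\cdot\|_1$. Almost surely, the empirical loss is also strictly convex and coercive for $n$ large, and it converges to $L$ locally uniformly. Its partial derivatives at zero are bounded by $2$, so (\ref{plcrit}) is minimized at zero for all $\lambda\ge2$, and we may assume $\lambda_n\le2$. By convexity, $\theta_n^{\rm PL}\to\bar\theta_\lambda$ along any subsequence on which $\lambda_n\to\lambda$. It is therefore enough to bound $\|\bar\theta_\lambda-\theta_\star\|_\circ$ from below, uniformly in $\lambda\in[0,2]$, for one large $m$.

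Fix $\zeta\in(0,h]$. Suppose that for infinitely many $m$ there is $\lambda\in[0,2]$ with
\begin{equation}\label{contra}
\|\bar\theta_\lambda-\theta_\star\|_\circ\le\zeta.
\end{equation}
We show below that, if $h$ is smaller than a universal constant, then
\begin{equation}\label{goal}
h\le C(\zeta+h^2).
\end{equation}
This is false for $\zeta=h/(2C)$ and $h<1/(2C)$. For that $\zeta$, (\ref{contra}) thus fails for all large $m$ and all $\lambda$, which proves the theorem.

\subsubsection{Proof of (\ref{goal})}
Flipping both spins of an isolated pair preserves the model. By uniqueness, $\bar\theta_\lambda$ has zero diagonal on that pair and does not connect it to any other node. The criterion therefore splits between the core and the pairs. The fitted interaction $\vartheta$ of a pair satisfies $\tanh\vartheta=(\tanh1-\lambda/2)_+$, so $1-\vartheta\ge\lambda/2$. There are $m^4$ pairs, and (\ref{contra}) forces $\lambda\le2/m^2$. From now on we consider only the core, on which $\|\theta_\star\|_1=O(m)$ and so $\lambda\|\theta_\star\|_1=o(1)$.

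Let $F_s$ be the conditional mean of $X_s$ fitted by $\bar\theta_\lambda$. Up to an additive constant, $L$ is the sum over $s$ of the expected Kullback--Leibler divergences between the true and the fitted conditional laws given the other observed spins. At $\theta_\star$, the fitted field at $s$ differs from $\artanh G_s$ by at most $h_s$, so the divergence at $s$ is at most $h_s^2/2$. By the optimality of $\bar\theta_\lambda$ and Pinsker's inequality,
\begin{equation}\label{fit}
\sum_s\PE(G_s-F_s)^2\le h^2+o(1).
\end{equation}
The optimality conditions for the entries $(1,1)$ and $(1,t)$, $t=2,3,4$, read
\begin{equation}\label{kkt}
|\PE[G_1-F_1]|\le\lambda,\qquad|\PE[X_t(G_1-F_1)]+\PE[X_1(G_t-F_t)]|\le\lambda.
\end{equation}

For these $t$, we have $\theta_\star(1,t)=0$, so $|\bar\theta_\lambda(1,t)|\le\zeta$. Let $F_s^0$ be the fitted mean after these three entries are set to zero. Then $|F_s-F_s^0|\le3\zeta$. Since $G_t-F_t^0$ is free of $x_1$ and $|G_1|\le h$, (\ref{fit}) gives
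\[
\PE[X_1(G_t-F_t)]=\PE[G_1(G_t-F_t^0)]+O(\zeta)=O(\zeta+h^2)+o(1).
\]
By uniqueness, $\bar\theta_\lambda$ is invariant under permutations within each block. Hence $F_1^0=\tanh f(M)$ for an affine function $f$, and $U\eqdef G_1-F_1^0$ is a function of $M$. In particular $\PE[X_tU]=\PE[G_tU]$, and (\ref{kkt}) becomes
\begin{equation}\label{orth}
|\PE[GU]|\le C(\zeta+h^2)+o(1)\quad\text{for }G\in\{1,G_2,G_3,G_4\}.
\end{equation}

By (\ref{fit}), $\PE[\tanh^2f(M)]\le25h^2+o(1)$. So if $h$ is small and $m$ is large, each disc of radius $1/10$ around a point $(\pm\mu,\pm\mu)$ contains a point at which $|f|\le1$. The coefficients of $f$ are therefore bounded, and they converge along a subsequence. Keep the names $f$ and $U$ for the limits. Passing to the limit in (\ref{orth}), and using that the four functions $G$ form a basis of $L^2(\pi)$, we find $|U|\le C(\zeta+h^2)$ at the four points. At these points, for $h$ small,
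\[
f=\artanh\big((\tanh h)G_4-U\big)=hG_4+O(\zeta+h^2).
\]
Apply $\mathsf D$ to both sides. Since $\mathsf Df=0$, (\ref{mixed}) gives (\ref{goal}). \qed

\end{document}
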